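# Robustness versus the Convex Hull: Limits of Trimming for Partially Observed Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trimmed mean of fully observed curves lies in their convex hull. The trimmed mean that Wang (2024) proposed for partially observed curves averages different curves at different times. We ask whether any robust estimator can recover the convex hull property when the observation windows are independent of the curves and jointly cover the domain.

For uniformly Lipschitz curves, this is possible at the population level if and only if the design has a *hub*: a time that can be observed together with each other time, possibly in a limit of windows. Without a hub, the ordinary mean is the only identifiable, Wasserstein-continuous functional with the property.

We also measure the loss. Suppose that a functional must stay bounded by $B$ under a fraction $\varepsilon\le1/2$ of outliers, where $B$ is at least a fixed multiple of the size of the clean curves. Without a hub, its best worst-case distance to the hull has exact order $\varepsilon^2/B$. For sliding windows of length $\delta$, the order is $(1/2-\delta)_+^2\varepsilon^2/B$. If the outliers need not be Lipschitz, the order is $\varepsilon$, unless windows can approach the whole domain. The lower bounds hold at every sample size.

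**Keywords:** Trimmed mean; Partially observed functional data; Convex hull; Lower bound; Identifiability

## 1 Introduction

### 1.1 Background and Literature Review

The functional trimmed means of Fraiman and Muniz (2001) [7] and Gervini (2012) [8] discard some curves and average the rest. Discarding curves protects against outliers. Averaging whole curves keeps the result in their convex hull, so it obeys every linear relation and convex constraint that the curves share, including those unknown to the analyst. Pointwise medians do not have this second property.

Often each curve is recorded only on a window. Elías et al. (2023) [4] introduced the partially observed integrated functional depth (POIFD), which requires neither complete curves nor a common observed region. Elías and Nagy (2024) [5] established its consistency theory. Wang (2024) [13] used it to define a trimmed mean and studied the strong consistency of that estimator under a Lipschitz condition and an anti-concentration condition. Other robust methods for incomplete data include the pointwise M-estimators of Park, Chen and Simpson [11] and, under a symmetry assumption, a version of the geometric median [6].

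In Wang's estimator, the decision to keep a curve depends on its window, and each time is averaged over the curves observed there. Its limit therefore need not be an average of whole curves. One might hope to repair this with another depth, with other weights, or by reconstructing the curves before trimming. We determine the designs for which a repair exists and, for the others, the order of the smallest possible failure.

The closest earlier results concern vectors. Aczél and Wagner (1980) [1] and McConway (1981) [10] showed that coordinatewise aggregation rules preserving a sum constraint in at least three coordinates must, under a unanimity condition, be weighted arithmetic means. Raymaekers and Rousseeuw (2023) [12] showed that a location estimator in $\mathbb R^d$ that stays in every hyperplane containing the data has cellwise breakdown value at most about $1/d$.

Our procedures may use the full joint law on every window, and the windows may overlap arbitrarily. Our contamination affects only a fraction $\varepsilon$ of whole curves. Under the Lipschitz condition, a large outlier is even visibly large in every window. Nevertheless, without a hub, no positive $\varepsilon$ can be tolerated uniformly. To our knowledge, the hub criterion and the trade-offs below are new.

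Three ingredients are borrowed. The exchange in Lemma 2 is the basic margin-preserving move for contingency tables (Diaconis and Sturmfels [3]). The correction of nearly equal marginals in Theorem 4 is in the spirit of Alon, Goldreich and Mansour [2]. Our upper bounds recover a curve from its mean increments, as Liebl and Rameseder [9] do for the ordinary mean.

### 1.2 Organization of the Paper

Section 2 describes the observation model and defines hubs. Section 3 states the theorems. Section 4 applies them to common designs and to Wang's trimmed mean. The proofs are in the appendix.

## 2 Partially Observed Functional Data

### 2.1 Basic Setting

Let $X$ be a random element of $C[0,1]$ with law $P$, and let $\|\cdot\|$ be the supremum norm. The window $\mathcal O$ is a random nonempty finite union of closed subintervals of $[0,1]$. It has law $Q$ and is independent of $X$. The data are independent copies of $(\mathcal O,X|_{\mathcal O})$.

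Let $\mathcal W$ be the support of $Q$ in the space of nonempty compact subsets of $[0,1]$ with the Hausdorff metric. The family $\mathcal W$ is compact. **We assume throughout that its members cover $[0,1]$.** This holds under the condition in [13] that $Q(t):=\mathbb P(t\in\mathcal O)>0$ for all $t$.

Fix $A>0$, and let $\operatorname{Lip}$ be the set of functions on $[0,1]$ with Lipschitz constant at most $A$. The assumptions of [7, 13] are the following.

**H1.** $X\in\operatorname{Lip}$ almost surely.

**H2.** For some $c_0>0$, all $r>0$ and all $u\in\operatorname{Lip}$,
$$E\,\operatorname{Leb}\{t:X(t)\in[u(t),u(t)+c_0r]\}<r/2.$$

Adding an independent constant $\Theta$, uniform on $[-\theta,\theta]$, to any random curve gives H2 with $c_0=\theta/2$. All our examples satisfy H2 in this way.

### 2.2 Identifiability and Hubs

Write $P\sim P'$ if the two laws give the same distribution of $(\mathcal O,X|_{\mathcal O})$. A *functional* $T$ assigns a bounded function on $[0,1]$ to each law in a given class. It may depend on $Q$. It is *identifiable* if $P\sim P'$ implies $T(P)=T(P')$. The pointwise limit in probability of any sequence of estimators is identifiable.

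**Definition 1 (Hub).** A time $s$ is a hub if, for every $t\in[0,1]$, some $W\in\mathcal W$ contains both $s$ and $t$. Put
$$\rho=\min_s\max_t\min_{W\in\mathcal W}\max\{d(s,W),d(t,W)\},$$
where $d(s,W)$ is the distance from $s$ to $W$.

The extrema are attained by compactness and continuity. Hence a hub exists exactly when $\rho=0$. A hub need not belong to every window.

## 3 The Distance to the Convex Hull and Related Theorems

### 3.1 Definition

Let $H(P)$ be the closed convex hull of the support of $P$. Every weighted mean
$$\frac{E[w(X)X]}{E[w(X)]},\qquad w\ge0,$$
that is well defined belongs to $H(P)$. The weight may depend on $P$, so this covers trimming of whole curves by any depth and at any level.

Let $\mathcal P$ be the class of laws with bounded support that satisfy H1 and H2. Fix $R\ge A$, call a curve an *outlier* if its norm exceeds $R$, and set
$$\mathcal P_\varepsilon=\{P\in\mathcal P:P(\|X\|>R)\le\varepsilon\}.$$
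There is no common bound on the outliers. A functional is *robust* at level $\varepsilon$ if it is bounded on $\mathcal P_\varepsilon$. Up to an additive $R$, its supremum norm over this class is its maximum bias relative to the mean of the clean curves.

**Definition 2 (Least defect).** Let
$$\Delta(\varepsilon,B)=\inf_T\ \sup_{P\in\mathcal P_\varepsilon}\operatorname{dist}\bigl(T(P),H(P)\bigr).$$
The distance is in the supremum norm. The infimum is over identifiable $T$ with $\|T(P)\|\le B$ for all $P\in\mathcal P_\varepsilon$.

### 3.2 Lower and Upper Bounds

Below, $c$ denotes a positive absolute constant whose value may change between statements.

#### 3.2.1 The Case of Lipschitz Outliers

**Theorem 1.** *Let $0<\varepsilon\le1/2$ and $B\ge4R$.*

*(a) If $s$ is a hub, then $\Delta(\varepsilon,B)=0$. This value is attained by the trimmed mean $E\bigl[X\bigm||X(s)|\le R\bigr]$.*

*(b) If there is no hub, then*
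$$c\rho^4\,\frac{A^2\varepsilon^2}{B}\le\Delta(\varepsilon,B)\le\frac{A^2\varepsilon^2}{2B}.$$
*In particular, an identifiable functional with $T(P)\in H(P)$ throughout $\mathcal P_\varepsilon$ is unbounded on $\mathcal P_\varepsilon$.*

For sliding windows we also obtain the exact order of the dependence on the design.

**Theorem 2.** *Let $\mathcal W$ consist of all closed subintervals of $[0,1]$ of length $\delta\in(0,1]$. For $0<\varepsilon\le1/2$ and $B\ge4R$,*
$$c\left(\tfrac12-\delta\right)_+^2\frac{A^2\varepsilon^2}{B}\le\Delta(\varepsilon,B)\le8\left(\tfrac12-\delta\right)_+^2\frac{A^2\varepsilon^2}{B}.$$

The next theorem makes no robustness requirement. Call $T$ *continuous* if $P\mapsto T(P)(t)$ is continuous for every $t$ in the 1-Wasserstein distance induced by $\|\cdot\|$.

**Theorem 3.** *The mean $P\mapsto E_PX$ is the only continuous identifiable functional on $\mathcal P$ satisfying $T(P)\in H(P)$ for all $P$ if and only if there is no hub.*

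#### 3.2.2 The Case of Arbitrary Continuous Outliers

Define $\mathcal P^*_\varepsilon$ like $\mathcal P_\varepsilon$, but require $X\in\operatorname{Lip}$ only on the event $\{\|X\|\le R\}$. Let $\Delta^*$ be the corresponding least defect. A hub is now insufficient, and allowing a larger bias does not improve the order.

**Theorem 4.** *Let $0<\varepsilon\le1/2$ and $4R\le B<\infty$. If $[0,1]\in\mathcal W$, then $\Delta^*(\varepsilon,B)=0$. Otherwise*
$$c_{\mathcal W}A\varepsilon\le\Delta^*(\varepsilon,B)\le2R\varepsilon,$$
*where $c_{\mathcal W}>0$ depends only on $\mathcal W$.*

### 3.3 Scope of the Results

The lower bounds in Theorems 1, 2 and 4 also hold for estimators, at every sample size $n$. If $\sup_PE\|\hat T_n\|\le B$ over the relevant class, then
$$\sup_PE\operatorname{dist}\bigl(\hat T_n,H(P)\bigr)$$
is at least the stated bound. Indeed, each proof uses two laws that generate the same data, and one can take expectations in (A.1) or (A.4).

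The upper bounds are population statements. The functional in Theorem 1(b) is built from expectations of functions of a single coordinate. When $Q(t)>0$ for all $t$, averages over the available curves therefore estimate it strongly consistently at each $t$.

The lower bounds are worst-case statements, and the clean part of each example may depend on $\varepsilon$ and $B$. They do not exclude better behavior under structural assumptions such as symmetry. We do not claim that the factors $\rho^4$ and $c_{\mathcal W}$ are optimal.

## 4 Examples

### 4.1 Observation Designs

For fixed $A$, $R$ and design, the orders are as follows.

| Design | Lipschitz outliers | Arbitrary continuous outliers |
|---|---|---|
| $[0,1]\in\mathcal W$ | $0$ | $0$ |
| A hub exists, but $[0,1]\notin\mathcal W$ | $0$ | $\varepsilon$ |
| No hub | $\varepsilon^2/B$ | $\varepsilon$ |

The centered windows in the simulations of [13], with observation proportions $0.5$ and $0.9$, belong to the first row. Those designs therefore cannot exhibit the obstruction. Sliding windows with $1/2\le\delta<1$ belong to the second row. Any design whose windows are single intervals of length at most some $\delta<1/2$ belongs to the third, since every time is at distance at least $1/2$ from an endpoint.

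### 4.2 The POIFD Trimmed Mean

Assume $Q(t)>0$ for all $t$. Let $F_t$ be the distribution function of $X(t)$, and take the Tukey depth $D_t(z)=\min\{F_t(z),1-F_t(z-)\}$. For a positive continuous $\phi$, put
$$\operatorname{POIFD}(X,\mathcal O)=\frac{\int_{\mathcal O}D_t(X(t))\,\phi(Q(t))\,dt}{\int_{\mathcal O}\phi(Q(t))\,dt}.$$
Let $\beta$ be the lower $\alpha$-quantile of this variable, where $0<\alpha<1$. The population trimmed mean of [13] is
$$\mu_P(t)=E\bigl[X(t)\bigm|\operatorname{POIFD}(X,\mathcal O)\ge\beta,\ t\in\mathcal O\bigr].$$
We set it to zero if the conditioning event is null.

**Corollary 1.** *The functional $\mu$ satisfies $\|\mu_P\|\le2R$ on $\mathcal P_{\alpha/9}$. If there is no hub, some $P\in\mathcal P_{\alpha/9}$ has*
$$\operatorname{dist}\bigl(\mu_P,H(P)\bigr)\ge c\rho^4A^2\alpha^2/R.$$

Thus, under H1 and H2, this trimmed mean is robust but can be separated from every weighted mean of the underlying curves. By Theorem 1, no modification that remains robust can remove the separation in a design without a hub.

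## Appendix A. Proofs of the Results

The *tent* on an interval $I=[a,a']$ equals $1$ at the midpoint, vanishes outside $(a,a')$, and is linear on each half of $I$. Write
$$\lambda_I(x)=x\Bigl(\frac{a+a'}2\Bigr)-\frac{x(a)+x(a')}2.$$
This functional has norm $2$. It equals $1$ on the tent and vanishes on functions that are affine on $I$.

### A.1 Proof of Theorem 1

**Lemma 1.** *We have $P\sim P'$ if and only if $X|_W$ has the same law under $P$ and $P'$ for every $W\in\mathcal W$.*

**Proof.** Sufficiency follows by conditioning on $\mathcal O$.

For necessity, fix $W\in\mathcal W$ and a finite set $F\subset W$. For every $r>0$, the event that $\mathcal O$ is within Hausdorff distance $r$ of $W$ has positive probability. On this event, evaluate $X$ at the points of $\mathcal O$ nearest to those of $F$, breaking ties to the left. The conditional law of this vector is the same under $P$ and $P'$. By independence and continuity of the paths, it converges to the law of $X|_F$ as $r\to0$. These finite-dimensional laws determine the law of $X|_W$. ∎

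The lower bounds use a sequence of curves that changes only locally at each step. Each curve carries two small bumps. One is near the place of change, and the other is at a place never observed together with it.

Let $\lambda$ be a finite linear combination of point evaluations that vanishes on constants and has norm at most $\Lambda$. Let $\tau\in[0,1]$. A *chain* is a sequence of triples $(z_k,e_k,f_k)_{k=1}^N$ of continuous functions such that:

- **(C1)** $\lambda(z_k)=0$, $\lambda(e_k)=\lambda(f_k)=1$, $e_k(\tau)=f_k(\tau)=0$, and $\|e_k\|,\|f_k\|\le1$.
- **(C2)** For every $k<N$ and $W\in\mathcal W$, either $z_{k+1}-z_k$, $e_k$ and $e_{k+1}$ all vanish on $W$, or $f_k$ and $f_{k+1}$ both vanish on $W$.

Put $L_k=z_k(\tau)$ and $\bar L=N^{-1}\sum_kL_k$. Note that (C1) forces $\Lambda\ge1$.

**Lemma 2.** *Take a chain and numbers $b,\theta,\kappa>0$ with $\kappa\sum_k|L_k-\bar L|\le2b$. Let $K$ be uniform on $\{1,\dots,N\}$, and let $\Theta$ be independent and uniform on $[-\theta,\theta]$. There are curves $x_k^{(0)},x_k^{(1)}$, each of the form*
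$$z_k+pe_k+qf_j,\qquad |p|,|q|\le b,$$
*such that the laws $P_i$ of $x_K^{(i)}+\Theta$ satisfy $P_0\sim P_1$. Moreover, for every bounded function $y$, with $d_i=\operatorname{dist}(y,H(P_i))$,*
$$|y(\tau)-\bar L|\le\theta+d_1+\frac{\Lambda}{\kappa}(d_0+d_1).\tag{A.1}$$

**Proof.** Let $\pi_0$ exchange $1\leftrightarrow2$, $3\leftrightarrow4$, and so on. Let $\pi_1$ exchange $2\leftrightarrow3$, $4\leftrightarrow5$, and so on. Unpaired indices are fixed. The permutation $\pi_1\pi_0$ is a single $N$-cycle, which runs up the odd indices and down the even ones.

The numbers $\gamma_k=\kappa(\bar L-L_k)$ sum to zero. Starting from $q_1=0$ and following the cycle, we can therefore solve
$$q_{\pi_1\pi_0(j)}-q_j=\gamma_{\pi_0(j)}\qquad\text{for all }j.$$
Equivalently, $q_{\pi_1(k)}-q_{\pi_0(k)}=\gamma_k$ for all $k$. Each $q_j$ is a sum of the $\gamma_k$ over some set of indices, so $|q_j|\le\frac12\sum_k|\gamma_k|\le b$. Define
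$$a_k=z_k-q_{\pi_0(k)}e_k,\qquad a'_k=q_kf_k,\qquad x_k^{(i)}=a_k+a'_{\pi_i(k)}.$$

Fix $W\in\mathcal W$ and a pair $\{k,k+1\}$ exchanged by $\pi_i$. By (C2), on $W$ we have either $a_k=a_{k+1}$ or $a'_k=a'_{k+1}$. In both cases the unordered pairs
$$\{a_k+a'_{k+1},\ a_{k+1}+a'_k\}\quad\text{and}\quad\{a_k+a'_k,\ a_{k+1}+a'_{k+1}\}$$
have the same restrictions to $W$. Thus, on $W$, both $P_0$ and $P_1$ agree with the law of $a_K+a'_K+\Theta$. Lemma 1 gives $P_0\sim P_1$.

By (C1),
$$\lambda(x_k^{(0)})=0,\qquad\lambda(x_k^{(1)})=\kappa(\bar L-L_k),\qquad x_k^{(1)}(\tau)=L_k.$$
Closed convex conditions pass from the support to its closed convex hull. Hence
$$\lambda(x)=0\ \text{ on }H(P_0),\qquad|x(\tau)+\lambda(x)/\kappa-\bar L|\le\theta\ \text{ on }H(P_1).$$
It follows that $|\lambda(y)|\le\Lambda d_0$ and
$$|y(\tau)+\lambda(y)/\kappa-\bar L|\le\theta+(1+\Lambda/\kappa)d_1.$$
These two inequalities give (A.1). ∎

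Inequality (A.1) says that a function close to both hulls is close to the *untrimmed* mean at $\tau$. We now let a small fraction of the chain climb far away.

**Lemma 3.** *Fix $\lambda$, $\tau$, an integer $\ell\ge1$, and numbers $0<u\le R$ and $0<b\le R/4$. Suppose that for all integers $m\ge1$ and $N>m\ell$ there is a chain such that:*

- *$z_k=0$ for $k\le N-m\ell$, and $z_{k+1}\ge z_k$ for all $k<N$;*
- *$z_{N-m\ell+r\ell}\equiv ru$ for $0\le r\le m$;*
- *each $z_k$ is $(A/2)$-Lipschitz, and each $be_k$ and $bf_k$ is $(A/4)$-Lipschitz.*

*Then, for $0<\varepsilon\le1/2$ and $B\ge4R$,*
$$\Delta(\varepsilon,B)\ge\frac{bu\,\varepsilon^2}{204\,\Lambda\ell B}.$$

**Proof.** Choose
$$m=1+\Bigl\lceil\frac{16B}{\varepsilon u}\Bigr\rceil,\qquad N=\Bigl\lceil\frac{m\ell}{\varepsilon}\Bigr\rceil.$$
Then $\varepsilon/2\le m\ell/N\le\varepsilon$. Since $B/(\varepsilon u)\ge8$, we have $m\le17B/(\varepsilon u)$, and so
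$$N\le\frac{34\,\ell B}{\varepsilon^2u}.\tag{A.2}$$
By monotonicity of the chain,
$$\bar L\ge\frac{\ell u}{N}\cdot\frac{m(m-1)}2\ge\frac{\varepsilon u(m-1)}4\ge4B.$$

Since $L_k\ge0$, we have $\sum_k|L_k-\bar L|\le2N\bar L$. Apply Lemma 2 with $\kappa=b/(N\bar L)$ and $\theta=R/2$. Both laws have bounded support and satisfy H1 and H2. When $z_K=0$, the curve has norm at most $2b+\theta\le R$. Hence $P_0,P_1\in\mathcal P_\varepsilon$.

Let $T$ be identifiable and bounded by $B$. Put $y=T(P_0)=T(P_1)$ and $\eta=\max(d_0,d_1)$. Since $B+\theta\le\bar L/2$, inequality (A.1) gives
$$\frac{\bar L}2\le\eta\Bigl(1+\frac{2\Lambda N\bar L}{b}\Bigr)\le\frac{3\Lambda N\bar L}{b}\,\eta.$$
Thus $\eta\ge b/(6\Lambda N)$, and (A.2) completes the proof. ∎

It remains to construct chains for a design without a hub. Divide $[0,1]$ into $J$ closed cells of length $h=1/J$, and call their endpoints *nodes*. A *polygon* is a continuous function that is affine on each cell. A *walk* is a sequence of polygons $z_k$ and nodes $s_k$ such that $|s_{k+1}-s_k|\le h$ and $z_{k+1}-z_k$ vanishes at every node other than $s_k$. A *sweep* consists of $J+1$ steps that visit the nodes in increasing or decreasing order.

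**Lemma 4.** *Suppose $2h<\rho$, and let $\tau$ be a node. Every walk extends to a chain in which $e_k$ and $f_k$ are tents on cells, $\lambda=\sum_{\text{cells }I}\lambda_I$ and $\Lambda=2J$.*

**Proof.** By the definition of $\rho$, there is a time $t_k$ with
$$\max\{d(s_k,W),d(t_k,W)\}\ge\rho\qquad\text{for all }W\in\mathcal W.$$
Let $e_k$ be the tent on a cell containing $s_k$, and $f_k$ the tent on a cell containing $t_k$. Condition (C1) is immediate.

Suppose one of $z_{k+1}-z_k$, $e_k$, $e_{k+1}$ is nonzero at a point of $W$. That point is within $h$ of $s_k$ or $s_{k+1}$, and hence within $2h<\rho$ of both. Therefore $t_k$ and $t_{k+1}$ are at distance at least $\rho>h$ from $W$. So $f_k$ and $f_{k+1}$ vanish on $W$, which proves (C2). ∎

We now prove **Theorem 1**.

*Part (a).* The value of the proposed functional at $t$ depends only on the law of $(X(s),X(t))$, which is identifiable by Lemma 1. The functional is a weighted mean. By H1, its norm is at most $R+A\le B$.

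*Lower bound in (b).* Take $J=\lfloor2/\rho\rfloor+1$. Then $2h<\rho$ and, since $\rho\le1$, also $J\le3/\rho$.

Let the walk rest at the zero polygon, with $s_k=0$, and then perform $m$ sweeps in alternating directions. Each step of a sweep raises the current node by $u=Ah/2$. All these polygons are $(A/2)$-Lipschitz, and $r$ sweeps produce the constant $ru$. A tent of height $b=Ah/8$ on a cell is $(A/4)$-Lipschitz. Lemmas 3 and 4, with $\tau=0$ and $\ell=J+1\le2J$, give
$$\Delta(\varepsilon,B)\ge\frac{A^2\varepsilon^2}{204\cdot64\,J^4B}\ge c\rho^4\frac{A^2\varepsilon^2}{B}.$$

*Upper bound in (b).* Put $M=B/(2\varepsilon)$. Let $w$ equal $1$ on $[-R,R]$, vanish outside $[-R-M,R+M]$, and interpolate linearly in between. Define
$$Z=E\,w(X(\tfrac12))\ge\tfrac12,\qquad\nu=\frac{E[w(X(\frac12))X]}{Z}\in H(P).$$
Curves of positive weight have norm at most $R+M+A$. Clean curves have weight $1$, so outliers carry at most a fraction $\varepsilon$ of the total weight. Hence
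$$\|\nu\|\le R+\varepsilon(M+A)\le7B/8.\tag{A.3}$$

Let $\Psi(z)=\int_0^zw(v)\,dv$, and set
$$T(P)(t)=\nu(\tfrac12)+\frac{E\Psi(X(t))-E\Psi(X(\frac12))}{Z}.$$
This depends only on one-dimensional marginals, so it is identifiable. Also,
$$T(P)(t)-\nu(t)=\frac1ZE\Bigl[\Psi(X(t))-\Psi(X(\tfrac12))-w(X(\tfrac12))\bigl(X(t)-X(\tfrac12)\bigr)\Bigr].$$
The integrand vanishes when $\|X\|\le R$. Otherwise it is at most $(A/2)^2/(2M)$ in absolute value, because $w$ is $(1/M)$-Lipschitz. Therefore
$$\|T(P)-\nu\|\le\frac{\varepsilon A^2}{4M}=\frac{A^2\varepsilon^2}{2B}.$$
This is less than $B/8$, so (A.3) gives $\|T(P)\|\le B$. ∎

### A.2 Proof of Theorem 2

If $\delta\ge1/2$, the midpoint is a hub and Theorem 1(a) applies. Assume from now on that $g=1/2-\delta>0$.

*Lower bound.* Consider the disjoint intervals
$$I_-=[0,g/2],\qquad I_0=[\tfrac12-g/4,\tfrac12+g/4],\qquad I_+=[1-g/2,1].$$
The distance from $I_0$ to each of the other two is $\delta+g/4>\delta$. Take $\lambda=\lambda_{I_-}+\lambda_{I_0}+\lambda_{I_+}$, $\Lambda=6$ and $\tau=0$.

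Let $\chi_-$ equal $1$ to the left of $I_0$, equal $0$ to its right, and interpolate linearly on $I_0$. Put $\chi_+=1-\chi_-$. Then $\lambda(\chi_\pm)=0$.

Let every $e_k$ be the tent on $I_0$. The chain first rests at zero, with $f_k$ the tent on $I_+$. It then repeats the following four steps $m$ times.

| Increment $z_{k+1}-z_k$ | Interval of the tent $f_k$ | Interval of the tent $f_{k+1}$ |
|---|---|---|
| $u\chi_-$ | $I_+$ | $I_+$ |
| $0$ | $I_+$ | $I_-$ |
| $u\chi_+$ | $I_-$ | $I_-$ |
| $0$ | $I_-$ | $I_+$ |

At every step, the intervals of $f_k$ and $f_{k+1}$ are farther than $\delta$ from $I_0$ and from the support of the increment. This gives (C2), and (C1) is immediate. Lemma 3 applies with $\ell=4$, $u=Ag/4$ and $b=Ag/16$. It yields $\Delta(\varepsilon,B)\ge cg^2A^2\varepsilon^2/B$.

*Upper bound.* If $\delta<1/4$, then $g>1/4$ and Theorem 1(b) suffices. Otherwise, use $w$, $M$, $Z$ and $\nu$ from the preceding proof.

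For $|t-1/2|\le\delta$, set $T(P)(t)=\nu(t)$, which is identifiable. For $t>s:=1/2+\delta$, set
$$T(P)(t)=\nu(s)+\frac1ZE\bigl[w(X(1-\delta))\,(X(t)-X(s))\bigr].$$
Since $\delta\ge1/4$, the window $[1-\delta,1]$ contains both $s$ and $t$. So this value is identifiable too. Its difference from $\nu(t)$ is
$$\frac1ZE\Bigl[\bigl(w(X(1-\delta))-w(X(\tfrac12))\bigr)\bigl(X(t)-X(s)\bigr)\Bigr].$$
The first factor in the expectation vanishes for clean curves and is at most $Ag/M$ in absolute value. The second is at most $Ag$ in absolute value.

Define $T$ symmetrically for $t<1/2-\delta$. Then
$$\|T(P)-\nu\|\le\frac{4g^2A^2\varepsilon^2}{B}<\frac B8,$$
and (A.3) gives $\|T(P)\|\le B$. ∎

### A.3 Proof of Theorem 3

The mean has all the required properties. If $s$ is a hub, so does the weighted mean with weight $1/(1+X(s)^2)$. It is identifiable by Lemma 1, and it is continuous because its numerator and denominator integrate bounded continuous functions on $\operatorname{Lip}$. It differs from the mean when $X$ is a constant curve with uniform value in $[0,1]$.

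Now suppose there is no hub, and let $T$ have the stated properties. Fix $P\in\mathcal P$, a dyadic rational $\tau\in[0,1]$ and $r>0$. Choose a power of two $J$ such that $\tau$ is a node, $2/J<\rho$ and $A/J<r/2$.

Interpolate the curves at the nodes, multiply them by a factor slightly below $1$, and approximate the resulting law by a finite law with rational masses. This gives polygons $y_1,\dots,y_p$, with repetitions allowed, whose uniform law is within Wasserstein distance $r$ of $P$. Their Lipschitz constants are at most some $A'<A$.

Join $y_i$ to $y_{i+1}$ by a walk as follows. Divide the line segment between them into $D$ equal parts, and traverse each part in one sweep, alternating directions. All intermediate polygons have Lipschitz constant at most
$$A'+2J\|y_{i+1}-y_i\|/D,$$
which is less than $A$ for large $D$. Fix such a $D$.

Let the walk also rest at each $y_i$ for the same number of steps. The number of connecting steps is fixed. For sufficiently long rests, the uniform law on $z_1,\dots,z_N$ is therefore within $2r$ of $P$. In particular, $|\bar L-E_PX(\tau)|\le2r$.

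Extend the walk to a chain by Lemma 4. Choose $b,\theta>0$ so small that $2b+\theta\le r$ and that adding two tents of height at most $b$ to any $z_k$ preserves H1. Apply Lemma 2 with a sufficiently small $\kappa>0$. We obtain equivalent laws $P_0,P_1\in\mathcal P$, with $P_0$ within $3r$ of $P$.

The function $T(P_0)=T(P_1)$ lies in both hulls. By (A.1),
$$|T(P_0)(\tau)-E_PX(\tau)|\le\theta+2r\le3r.$$
Letting $r\to0$ and using continuity of $T$ gives $T(P)(\tau)=E_PX(\tau)$. Both $T(P)$ and $E_PX$ belong to $H(P)\subset C[0,1]$. They agree at all dyadic rationals, so they are equal. ∎

### A.4 Proof of Theorem 4

Put $\nu^*=E[X\mid\|X\|\le R]$. This belongs to $H(P)$ and has norm at most $R$. If $[0,1]\in\mathcal W$, it is identifiable by Lemma 1, so $\Delta^*=0$.

For any design, let $T(P)(t)$ be the expectation of $X(t)$ clipped to $[-R,R]$. This functional is identifiable, has norm at most $R$, and satisfies $\|T(P)-\nu^*\|\le2R\varepsilon$. This proves the upper bound.

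For the lower bound, suppose $[0,1]\notin\mathcal W$. By compactness,
$$r_0=\min_{W\in\mathcal W}\max_td(t,W)>0.$$
Take $J\ge2$ with $1/J<r_0$. Every $W\in\mathcal W$ then misses one of the $J$ cells entirely.

*Step 1: two laws with nearly equal marginals.* Put $b=A/(4J^2)$ and $\gamma=2^{-J}\varepsilon b$. Let $Y_1,\dots,Y_{J-1}$ be independent and uniform on $[0,b]$. For $i=0,1$, let $G_i$ be the law of
$$\Bigl(Y_1,\dots,Y_{J-1},\ i\gamma-\sum_{j<J}Y_j\Bigr).$$
The coordinates sum to $i\gamma$, and each is at most $Jb$ in absolute value.

Regard these as laws on $(\mathbb R\cup\{*\})^J$. Let $\Pi_j$ act on signed measures by replacing coordinate $j$ with $*$. These operators commute, are idempotent, and do not increase the total variation norm.

Put $\sigma=G_1-G_0$. Clearly $\Pi_J\sigma=0$. For $j<J$, once coordinate $j$ is erased, passing from $G_0$ to $G_1$ amounts to replacing $Y_j$ by $Y_j-\gamma$. Hence $\|\Pi_j\sigma\|_{\mathrm{TV}}\le2\gamma/b$ for every $j$.

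*Step 2: making the marginals equal.* Define $\omega$ by
$$\sigma+\omega=\prod_{j=1}^J(\mathrm{Id}-\Pi_j)\,\sigma.$$
Expanding the product shows that $\omega$ has total mass zero and norm at most $2^J\cdot2\gamma/b=2\varepsilon$. It is carried by vectors with at least one $*$ whose real coordinates are at most $Jb$ in absolute value. Its positive and negative parts $\omega_\pm$ therefore have a common mass $a\le\varepsilon$.

Every $\Pi_j$ annihilates $\sigma+\omega$. Thus the probability measures
$$\tilde G_0=\frac{G_0+\omega_-}{1+a},\qquad\tilde G_1=\frac{G_1+\omega_+}{1+a}$$
satisfy $\Pi_j\tilde G_0=\Pi_j\tilde G_1$ for every $j$.

*Step 3: passing to curves.* Let $e_j$ and $f_j$ be the tents on the left and right halves of cell $j$. For $M>2R$, put
$$x_v=\sum_{j:\,v_j\ne*}v_je_j+M\sum_{j:\,v_j=*}f_j.$$
Let $P_i$ be the law of $x_V+\Theta$, where $V$ has law $\tilde G_i$ and $\Theta$ is independent and uniform on $[-R/2,R/2]$.

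A curve without a $*$ has Lipschitz constant at most $4J\cdot Jb=A$ and norm at most $R$. The other curves are outliers, and their total probability is $a/(1+a)\le\varepsilon$. Hence $P_0,P_1\in\mathcal P^*_\varepsilon$. If $W$ misses cell $j$, then $x_v|_W$ does not depend on $v_j$. Step 2 and Lemma 1 give $P_0\sim P_1$.

*Step 4: separating the hulls.* Let $\lambda(x)$ be the sum of $x(t)-x(0)$ over the peak locations $t$ of the $e_j$. Define $\zeta(x)$ in the same way using the $f_j$. Both functionals vanish on constants and have norm at most $2J$.

Under $P_i$, a curve without a $*$ has $\lambda=i\gamma$ and $\zeta=0$. Any other curve has $\zeta\ge M$ and $|\lambda-i\gamma|\le J^2b+\gamma\le A$. The closed convex condition
$$|\lambda(x)-i\gamma|\le A\zeta(x)/M$$
therefore holds throughout $H(P_i)$. For any bounded $y$, with $d_i=\operatorname{dist}(y,H(P_i))$, it follows that
$$\gamma\le\sum_{i=0}^1|\lambda(y)-i\gamma|\le2J(d_0+d_1)+\frac{2JA}{M}\bigl(2\|y\|+d_0+d_1\bigr).\tag{A.4}$$

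Let $T$ be identifiable and bounded by $B$, and let $\eta$ be its worst-case distance to the hull. Then $\eta\le B+R$, since $\nu^*\in H(P)$. Taking $y=T(P_0)=T(P_1)$ in (A.4) gives
$$\gamma\le4J\eta+\frac{4JA(B+\eta)}{M}.$$
This holds for every $M>2R$. Letting $M\to\infty$, we obtain
$$\eta\ge\frac{\gamma}{4J}=\frac{A\varepsilon}{16J^3\,2^J}.\qquad∎$$

### A.5 Proof of Corollary 1

Put $\varepsilon=\alpha/9$, and let $P\in\mathcal P_\varepsilon$. For every $t$, we have $P\{D_t(X(t))\le2\varepsilon\}\le4\varepsilon$.

If $\operatorname{POIFD}(X,\mathcal O)\le\varepsilon$, the times with $D_t(X(t))\le2\varepsilon$ carry at least half of the normalized weight on $\mathcal O$. By independence of $X$ and $\mathcal O$, the expected weight of these times is at most $4\varepsilon$. Markov's inequality gives
$$\mathbb P\{\operatorname{POIFD}(X,\mathcal O)\le\varepsilon\}\le8\varepsilon<\alpha.$$
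Hence $\beta>\varepsilon$.

By H1, a curve of norm greater than $R+A$ stays outside $[-R,R]$ at all times. Its pointwise depths are therefore at most $\varepsilon$, and it is trimmed whatever its window. So $\|\mu_P\|\le R+A\le2R$.

Finally, $\mu$ is identifiable, because the marginals $F_t$ are identifiable and the depth of a fragment is then a function of the observed data. Theorem 1(b), with $B=4R$, gives the claimed distance after adjusting $c$. ∎
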